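# Logical Consequence in Extensional Higher-Order Logic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The higher-order language $\mathcal H$ of Charalambidis, Handjopoulos, Rondogiannis and Wadge has a proof procedure that is complete for goals. We ask whether the *clauses* that follow from a program can also be derived, and we answer this question for programs and clauses without function symbols. For each fixed clause, the set of programs that entail it is decidable if the clause is *bounded*, and $\Pi^0_1$-complete otherwise. The clause `p(R):-q(R)` is of the second kind, already for second-order programs. Hence no effective proof system is sound and complete for clauses. A non-recursive clause is bounded exactly when finitely many answers represent all the answers to its body, and we decide this property at every type. We also decide consequence, at every type, for programs whose recursive calls leave their predicate arguments unchanged. Finally, under the monotone semantics, which agrees with that of $\mathcal H$ on goals, consequence for clauses is $\Sigma^0_1$-complete.

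## 1 Introduction

A clause that follows logically from the rest of a program can be deleted, whatever clauses are added later. For Datalog, Sagiv [Sag88] gave a simple test for this situation. One replaces the variables of the clause by new constants, adds its body to the program as a set of facts, and checks whether its head is derived. The test decides whether a program entails a clause, and therefore whether two programs have the same models.

Charalambidis, Handjopoulos, Rondogiannis and Wadge [CHRW11], building on [Wad91], extend the theory of logic programming to a higher-order language $\mathcal H$. Its types denote algebraic lattices, and a predicate only ever examines a finite part of its arguments. We call this the *finitary semantics*. They give an SLD-resolution procedure for goals, including goals with uninstantiated predicate variables.

Their definition of logical consequence applies to clauses as well as to goals. For example, the last clause of the following program is a consequence of the first two:

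```
closure(R,X,Y):-R(X,Y).
closure(R,X,Y):-R(X,Z),closure(R,Z,Y).
closure(R,X,Y):-R(X,Z),R(Z,Y).
```

This raises a question which, to our knowledge, has not been considered. *Is there a complete procedure for deriving the clauses that follow from a program of $\mathcal H$, and if not, for which clauses and programs is there one?* We study it for programs and clauses without function symbols, where the first-order problem is decidable.

**Contributions:** Our first contribution is a classification of all function-free clauses (Theorem 5.5). Call a clause *bounded* if it is equivalent to those of its instances whose body is witnessed by a fixed number of individuals. For a bounded clause, it is decidable whether a given function-free program entails it. For every other clause this problem is $\Pi^0_1$-complete. In particular, logical equivalence of function-free second-order programs is $\Pi^0_1$-complete, and consequence in $\mathcal H$ is neither recursively enumerable nor compact.

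Our second contribution consists of two decision procedures for function-free expressions of arbitrary type. The first decides whether finitely many answers represent all the answers to a formula (Theorem 6.5). It makes the classification effective for non-recursive clauses. The second decides whether a *parametric* program entails a clause (Theorem 6.7). A program is parametric if its recursive calls pass on their predicate arguments unchanged, as in `closure`. This extends Sagiv's theorem to all orders.

Our last contribution concerns the choice of semantics. The continuous, monotone and standard semantics of higher-order Horn clauses are known to agree on goals [COR18, OW19]. On function-free clauses they differ sharply. Consequence is $\Pi^0_1$-complete in the finitary semantics and $\Sigma^0_1$-complete in the monotone one. In the standard one it is at least as hard as second-order validity.

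Section 2 explains the main ideas. Section 3 recalls the language, and Section 4 reduces consequence to finite models. Section 5 proves the classification and Section 6 develops the decision procedures. Section 7 compares the three semantics. Sections 8 and 9 discuss related and future work. Two longer proofs are placed in appendices.

## 2 The Main Ideas: an Intuitive Overview

We write `T+Y` for the set `T` extended with the individual `Y`.

**Example 2.1.** Consider the program:

```
p(R):-cover(R,∅).
cover(R,T):-q(T).
cover(R,T):-R(Y),cover(R,T+Y).
```

It entails `p(R):-q(R)`. Indeed, if `q` holds of `R`, then it holds of a finite subset of `R`, and `cover` collects this subset one element at a time. Sagiv's test does not find this argument. If `R` and `q` are treated as new symbols, and `q(R)` is all that is known, then there is no individual to collect. The consequence holds for a different reason at each finite size, and it fails if `q` is allowed to mean "is infinite". ∎

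To obtain undecidability, we allow `cover` to collect $n$ individuals only if a given machine runs for about $n$ steps. The clause then follows exactly when the machine never halts.

The difficulty is that a function-free program has no numerals. The machine must be simulated on the collected individuals themselves. Since $\mathcal H$ has no inequality, nothing prevents the same individual from being collected twice, which would corrupt the simulation. We therefore require two derivations at each step, one treating the individual as old and one treating it as new. One of the two branches always tells the truth, and along such branches the simulation is correct.

The positive results rest on a different observation. A body such as `q(R)` needs arbitrarily large answers, but these can be chosen to be trees of bounded height. A parametric program cannot count the children of a node beyond a computable threshold, so finitely many trees are enough to test it.

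## 3 The Function-Free Fragment of $\mathcal H$

### 3.1 Syntax

A *type* is either $\iota$ or a *predicate type* $\rho_1\to\cdots\to\rho_m\to o$, where $m\ge0$ and the $\rho_j$ are types. The types $\iota$ and $o$ have order $0$. For $m\geq 1$, the order of a predicate type exceeds by one the largest order of its arguments.

*Expressions* are built from variables, individual constants, predicate constants, $0$ and $1$. The operations are application, $\lambda$-abstraction, $\wedge$ and $\vee$ at predicate types, equality $\approx$ between individuals, and $\exists$. **No function symbols are used in this paper.** A *formula* is an expression of type $o$. The *symbols* of an expression are its constants and free variables.

A *clause* has the form $p\leftarrow E$, where $p$ is a predicate constant and $E$ is a closed expression of the same type. For new variables $\bar X$, its *head* is the formula $p\,\bar X$ and its *body* is the formula $E\,\bar X$. The clause is *non-recursive* if $p$ does not occur in $E$. We write $p\,\bar X\leftarrow\varphi$ for $p\leftarrow\lambda\bar X.\varphi$.

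A *program* is a finite set of clauses. A clause or program has *order at most $k$* if its predicate constants have order at most $k$ and its variables have order at most $k-1$. We abbreviate $\lambda X.(R\,X\vee X\approx Y)$ by $R+Y$. The notations $\emptyset$, $\{Y_1,\dots,Y_n\}$ and $S+(Z,Y)$ are similar.

### 3.2 Semantics

The following is the semantics of types of [CHRW11], in uncurried form.

**Definition 3.1.** Let $D$ be a nonempty set. Put $\mathcal F_D(\iota)=D$, ordered by equality. For $\pi=\rho_1\to\cdots\to\rho_m\to o$, let $[\![\pi]\!]_D$ consist of the upward closed subsets of $\mathcal F_D(\rho_1)\times\cdots\times\mathcal F_D(\rho_m)$, ordered by inclusion. Let $\mathcal F_D(\pi)$ consist of those generated by finitely many tuples. The elements of the sets $\mathcal F_D(\rho)$ are called *basic*. All these orders are written $\sqsubseteq$.

A *valuation* $v$ over $D$ assigns elements of $D$ to individual symbols, and elements of $[\![\pi]\!]_D$ to symbols of type $\pi$. It is *finite* if $D$ is finite. An *interpretation* is a valuation of the constants. Application and abstraction are interpreted by

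$$[\![E_1E_2]\!]_v=\{\bar c : (b,\bar c)\in[\![E_1]\!]_v\text{ for some basic }b\sqsubseteq[\![E_2]\!]_v\},$$

$$[\![\lambda V.E]\!]_v=\{(b,\bar c): b\text{ is basic and }\bar c\in[\![E]\!]_{v[b/V]}\}.$$

The connectives denote intersection and union, $\approx$ denotes equality, and $\exists$ ranges over basic elements. Over a finite domain every element is basic. Application is then the ordinary one, $\beta\eta$-conversion is valid, and denotations are computable.

**Definition 3.2.** An interpretation $I$ *satisfies* $p\leftarrow E$ if $[\![E]\!]_I\sqsubseteq I(p)$. It is a *model* of a set of clauses if it satisfies all of them. We write $P\models C$ if every model of $P$ satisfies $C$. Two programs are *logically equivalent* if they have the same models.

### 3.3 Changes of Domain

A map $h:D\to D'$ acts on all types. On individuals $h_*=h$, on tuples $h_*$ acts componentwise, and for a predicate $x$ we let $h_*x$ be the upward closure of $\{h_*\bar b:\bar b\in x\}$. By induction on types, $h_*$ is monotonic, preserves basic elements and unions, and satisfies $(gh)_*=g_*h_*$ and $\mathrm{id}_*=\mathrm{id}$.

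For a predicate $x'$ over $D'$, put $h^*x'=\{\bar b: h_*\bar b\in x'\}$. Then

$$h_*x\sqsubseteq x'\iff x\sqsubseteq h^*x'.$$

**Lemma 3.3 (Transfer).** If $h_*v\sqsubseteq v'$, then $h_*[\![E]\!]_v\sqsubseteq[\![E]\!]_{v'}$. In particular, a formula that is true at $v$ is true at $v'$.

*Proof.* We use structural induction. For an application, let $(b,\bar c)\in[\![E_1]\!]_v$ with $b\sqsubseteq[\![E_2]\!]_v$. Then $(h_*b,h_*\bar c)\in[\![E_1]\!]_{v'}$ and $h_*b\sqsubseteq[\![E_2]\!]_{v'}$, so $h_*\bar c\in[\![E_1E_2]\!]_{v'}$. For $\lambda$ and $\exists$, apply the induction hypothesis to $v[b/V]$ and $v'[h_*b/V]$. The other cases are immediate. ∎

**Lemma 3.4.** Let $I'$ be a model of $P$ over $D'$ and let $h:D\to D'$. Suppose that $I(q)=h^*I'(q)$ for all predicate constants $q$, and $h(I(c))=I'(c)$ for all individual constants $c$. Then $I$ is a model of $P$.

*Proof.* We have $h_*I\sqsubseteq I'$. For each clause $p\leftarrow E$ of $P$, Lemma 3.3 gives $h_*[\![E]\!]_I\sqsubseteq[\![E]\!]_{I'}\sqsubseteq I'(p)$. Hence $[\![E]\!]_I\sqsubseteq I(p)$. ∎

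Let $R\subseteq D$ be nonempty, with inclusion $i:R\to D$. If $R$ contains the values of the individual symbols, the *restriction* $v|R$ keeps these values and applies $i^*$ to the others. Thus $i_*(v|R)\sqsubseteq v$. By Lemma 3.3, a formula that is true at $v|R$ is true at $v$, and also at $v|R'$ for every $R'\supseteq R$.

Applying Lemma 3.3 to $i$ and to a retraction $D\to R$, we obtain for each valuation $u$ over $R$ and each formula $B$:

$$B\text{ is true at }u\iff B\text{ is true at }i_*u.\tag{1}$$

**Lemma 3.5.** If a formula $B$ is true at $v$, then it is true at $v|R$ for some finite $R$.

*Proof.* Each tuple of $[\![E]\!]_v$ already belongs to $[\![E]\!]_{v_0}$ for some $v_0\sqsubseteq v$ with basic values. This continuity property follows by structural induction, since each case needs only finitely many tuples from the subexpressions, and finite unions of basic elements are basic.

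Take such a $v_0$ for $B$. Only finitely many individuals occur hereditarily in it, so $v_0=i_*u$ for a valuation $u$ over a finite set $R$. By (1), $B$ is true at $u$, and $u\sqsubseteq v|R$. ∎

## 4 Finite Models and Answers

**Proposition 4.1.** Let $P$ be a set of clauses with finitely many individual constants. Then $P\models C$ if and only if every finite model of $P$ satisfies $C$. In particular, consequence from programs is in $\Pi^0_1$.

*Proof.* Let $I$ be a model of $P$, and let $v$ extend $I$ so that the body of $C$ is true and its head is false. By Lemma 3.5 the body is true at $v|R$ for a finite $R$. Enlarge $R$ with the values of the individual constants of $P$. Then $I|R$ is a model of $P$ by Lemma 3.4. The head is false at $v|R$, since otherwise it would be true at $v$. ∎

As in the first-order case [Mah88], logical equivalence is the condition under which one program can replace another.

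**Proposition 4.2.** Two programs $P,P'$ without individual constants are logically equivalent if and only if $P\cup Q$ and $P'\cup Q$ have the same minimum Herbrand model for every program $Q$ with a nonempty Herbrand universe.

*Proof.* One direction is immediate. For the other, suppose by Proposition 4.1 that a finite $I$ is a model of $P$ but not of $P'$. Regard its elements as constants. Each $I(q)$ is denoted by a closed basic expression $B_q$ [CHRW11, Section 7.1]. Let $Q$ contain the clauses $q\leftarrow B_q$, together with a clause for a new predicate that mentions all the elements. On the predicates of $P\cup P'$, the minimum model of $P\cup Q$ is $I$, and that of $P'\cup Q$ is not. ∎

**Definition 4.3.** An *answer* to a formula $B$ is a finite valuation of its symbols at which $B$ is true. Its *size* is the cardinality of its domain. An answer $u$ *subsumes* an answer $v$ if $h_*u\sqsubseteq v$ for some $h$. A set of answers is *complete* if every answer is subsumed by one of its members. The *width* of an answer $v$ is the least $|R|$ such that $v|R$ is an answer.

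An answer can be read as a basic substitution of [CHRW11] whose individual variables are the elements of the domain. Subsumption then means instantiating these variables and adding tuples.

The width of $v$ is also the least size of an answer that subsumes $v$. Indeed, $v|R$ subsumes $v$. Conversely, if $h_*u\sqsubseteq v$ and $R$ is the range of $h$, then $v|R$ is an answer by Lemma 3.3. Consequently, **a formula has a finite complete set of answers exactly when the widths of its answers are bounded.**

**Example 4.4.** Let $q:(\iota\to o)\to o$. The formula $q\,T$ has answers of every width: take $T=D$ and $q=\{D\}$.

The same holds for $q\,T\wedge q\,\{Y\}$. Take $T=D\setminus\{Y\}$ and let $q$ be generated by $T$ and $\{Y\}$. On the other hand, every answer to $q\,T\wedge q\,\{Y\}\wedge T\,Y$ has width $1$. ∎

Restriction can be expressed inside the language. Let $R$ be a new variable of type $\iota\to o$. Put $\mathit{res}(V)=V$ for $V:\iota$. For $V:\rho_1\to\cdots\to\rho_m\to o$, put

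$$\mathit{res}(V)=\lambda Y_1\cdots Y_m.\Big(\bigwedge_{\rho_j=\iota}R\,Y_j\ \wedge\ V\,\mathit{res}(Y_1)\cdots\mathit{res}(Y_m)\Big).$$

Let $B[R]$ be obtained from $B$ by replacing each predicate symbol $V$ with $\mathit{res}(V)$, and adding a conjunct $R\,X$ for each individual symbol $X$.

**Lemma 4.5.** Let $v$ be a finite valuation of the symbols of $B$, and let $R$ be a nonempty subset of its domain. Then $B[R]$ is true at $v$ if and only if $v|R$ is defined and is an answer to $B$.

*Proof.* By (1), it suffices to show that $\mathit{res}(V)$ denotes $i_*i^*x$ when $V$ denotes the predicate $x$. We use induction on the type.

A tuple $\bar y$ belongs to $i_*i^*x$ if and only if some $\bar u$ over $R$ satisfies $i_*\bar u\sqsubseteq\bar y$ and $i_*\bar u\in x$. The first condition says that the individual components of $\bar y$ lie in $R$ and that $\bar u\sqsubseteq i^*\bar y$, where $i^*$ leaves these components unchanged. Since $x$ is upward closed, we may take $\bar u=i^*\bar y$. The second condition then reads $i_*i^*\bar y\in x$. By the induction hypothesis, these are the conditions expressed by $\mathit{res}(V)$. ∎

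## 5 Bounded and Unbounded Clauses

### 5.1 Boundedness

**Definition 5.1.** A finite interpretation *$n$-satisfies* a clause $C$ if the head is true at all arguments at which the body is true with width at most $n$. The clause is *bounded* if, for some $n$, every finite interpretation that $n$-satisfies $C$ also satisfies $C$.

**Lemma 5.2.** A non-recursive clause is bounded if and only if its body has a finite complete set of answers.

*Proof.* If the widths are bounded, then the clause is clearly bounded. Conversely, suppose that for every $n$ there is an answer of width greater than $n$. Keep the values that this answer gives to the constants of the body. Interpret the head predicate as the set of all arguments at which the body is true with width at most $n$. This set is upward closed. The resulting interpretation $n$-satisfies the clause but does not satisfy it. ∎

### 5.2 Simulating a Machine

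Let $M$ be a deterministic two-counter machine, started with both counters at zero. Halting of such machines is $\Sigma^0_1$-complete [Min67].

A *ruler* of length $\ell\geq 1$ is a triple $(S,d_0,d_{\ell-1})$, where $d_0,\dots,d_{\ell-1}$ are distinct individuals and $S=\{(d_j,d_{j+1}):j<\ell-1\}$.

For each state $s$ we use a predicate $c_s\,S\,A\,T\,X\,Y$. Its last three arguments represent the time and the two counters. The initial state $s_0$ gives the clause

$$c_{s_0}\,S\,A\,T\,X\,Y\leftarrow T\approx A\wedge X\approx A\wedge Y\approx A.$$

An instruction that increments the first counter and moves from $s$ to $s'$ gives

$$c_{s'}\,S\,A\,T'X'Y\leftarrow\exists T\,\exists X\,(c_s\,S\,A\,T\,X\,Y\wedge S\,T\,T'\wedge S\,X\,X').$$

For a decrement, the last atom is $S\,X'X$. For a successful zero test, it is $X\approx A\wedge X'\approx A$. The second counter is treated symmetrically. Finally, we add the clauses

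$$\mathit{alive}\,S\,A\,Z\leftarrow\bigvee_s\exists X\,\exists Y\;c_s\,S\,A\,Z\,X\,Y,\qquad \mathit{halted}\,S\,A\,Z\leftarrow\exists X\,\exists Y\;c_{\mathrm{halt}}\,S\,A\,Z\,X\,Y.$$

Call this program $K_M$. A counter never exceeds the current time, so induction on time gives the following.

**Lemma 5.3.** In the least model of $K_M$ over any domain, $\mathit{alive}$ holds of a ruler of length $\ell$ if and only if $M$ performs at least $\ell-1$ steps. The predicate $\mathit{halted}$ holds of it if and only if $M$ halts after exactly $\ell-1$ steps.

Now fix a clause $C$ with head $p\,\bar X$ and body $B$. Choose all auxiliary predicates outside $C$. Let $P_M$ consist of $K_M$ and the following two clauses:

$$p\,\bar X\leftarrow\exists Y\ \mathit{cover}\,\bar X\,\{Y\}\,\emptyset\,Y\,Y$$

$$\begin{aligned}\mathit{cover}\,\bar X\,R\,S\,A\,Z\leftarrow{}&(\mathit{alive}\,S\,A\,Z\wedge B[R])\\ &\vee\ \exists Y\,\Big(\mathit{cover}\,\bar X\,(R+Y)\,S\,A\,Z\\ &\qquad\quad\wedge\big(R\,Y\vee\mathit{cover}\,\bar X\,(R+Y)\,(S+(Z,Y))\,A\,Y\big)\Big).\end{aligned}$$

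The first recursive call treats $Y$ as old and leaves the ruler unchanged. The second treats $Y$ as new and extends the ruler. If $C$ has order at most $k$, with $k\geq2$, then so does $P_M$.

**Lemma 5.4.**

1. If $M$ does not halt, then $P_M\models C$.
2. If $M$ halts after $t$ steps, then every finite interpretation of the constants of $C$ that $(t+1)$-satisfies $C$ extends to a model of $P_M$.

*Proof.* (1) By Proposition 4.1, it suffices to consider a model of $P_M$ over a finite $D$, and arguments $\bar b$ at which $B$ is true. We show that $\mathit{cover}(\bar b,R,S,a,z)$ holds whenever $(S,a,z)$ is a ruler whose elements belong to $R$. The proof is by induction on $|D\setminus R|$.

If $R=D$, then the first disjunct holds by Lemmas 4.5 and 5.3. Otherwise choose $y\notin R$. Both $(S,a,z)$ and $(S+(z,y),a,y)$ are rulers inside $R+y$, so both recursive calls hold by the induction hypothesis. Applying the claim to a one-element ruler gives $p(\bar b)$.

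(2) Keep the given interpretation fixed. Interpret the predicates of $K_M$ by its least model, and $\mathit{cover}$ by the least solution of its clause. It remains to verify the clause for $p$.

Call $(R,S,a,z)$ *exact* if $(S,a,z)$ is a ruler and $R$ is precisely its set of elements. We claim that if $\mathit{cover}$ holds of $\bar b$ and an exact tuple, then $B$ is true at $\bar b$ with width at most $t+1$. We use induction on the stage at which the fact enters the least solution.

- Suppose that the first disjunct holds. Then $|R|\le t+1$ by Lemma 5.3, and Lemma 4.5 gives the claim.
- Suppose that the second disjunct holds with a witness $y\in R$. Then the first recursive call has the same arguments and holds at an earlier stage.
- Suppose that it holds with a witness $y\notin R$. Then the second recursive call holds at an earlier stage, and its tuple is exact.

The tuple $(\{y\},\emptyset,y,y)$ is exact. Hence, whenever the body of the clause for $p$ holds at $\bar b$, the formula $B$ is true there with width at most $t+1$. By assumption, $p(\bar b)$ is then true. ∎

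### 5.3 The Classification

**Theorem 5.5 (Dichotomy).** Let $C$ be a function-free clause of order at most $k$, where $k\ge2$. Consider the set of function-free programs $P$ such that $P\models C$.

1. If $C$ is bounded, then this set is decidable.
2. Otherwise it is $\Pi^0_1$-complete, even when restricted to programs of order at most $k$.

*Proof.* (1) Let $n$ witness boundedness, and let $P$ have $c$ individual constants. If $P\not\models C$, then some finite model of $P$ does not satisfy $C$, and hence does not $n$-satisfy it. In the proof of Proposition 4.1 we can therefore start with $|R|\le n$. This gives a countermodel of size at most $n+c$, and all interpretations of that size can be checked.

(2) Membership in $\Pi^0_1$ is Proposition 4.1. If $M$ does not halt, then $P_M\models C$. Suppose that $M$ halts after $t$ steps. Since $C$ is unbounded, some finite interpretation $(t+1)$-satisfies $C$ without satisfying it. By Lemma 5.4 this interpretation extends to a model of $P_M$, so $P_M\not\models C$. ∎

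**Corollary 5.6.** It is $\Pi^0_1$-complete whether a function-free second-order program entails `p(R):-q(R)`. Logical equivalence of such programs is also $\Pi^0_1$-complete. No proof system with a recursively enumerable set of theorems is sound and complete for the consequences $P\models C$ of $\mathcal H$.

*Proof.* The clause is unbounded by Example 4.4 and Lemma 5.2. Moreover, $P\models C$ if and only if $P$ and $P\cup\{C\}$ are logically equivalent. ∎

For this clause the programs $P_M$ contain no individual constants. By Proposition 4.2, replaceability in all contexts is therefore undecidable as well.

**Corollary 5.7.** Every unbounded clause follows from an infinite set of clauses without following from any finite subset of it.

*Proof.* Take the clauses $p\,\bar X\leftarrow\exists Y_1\cdots\exists Y_n\,B[\{Y_1,\dots,Y_n\}]$ for $n\ge1$. By Lemma 4.5, a finite interpretation satisfies the $n$-th of them exactly when it $n$-satisfies $C$. Together they entail $C$, by Proposition 4.1. No finite subset does, since $C$ is unbounded. ∎

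## 6 Decision Procedures

All domains in this section are finite.

### 6.1 Presentations

Every formula can be put into the following *normal form*:

$$\varphi::=0\mid1\mid X\approx Y\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists X\,\varphi\mid V\,a_1\cdots a_m.$$

Here $X,Y$ are individual symbols and $V$ is a predicate symbol. Each $a_j$ is an individual symbol or has the form $\lambda\bar W.\varphi$, with $\bar W$ possibly empty. To obtain this form, expand the higher-type connectives pointwise and replace each existentially quantified predicate variable by $\lambda\bar Y.1$. The latter step is valid by monotonicity. Then pass to the $\eta$-long $\beta$-normal form.

We will also use constants $\mathrm{Fix}_j$ for least simultaneous fixed points of relations on individuals. They add normal formulas

$$\mathrm{Fix}_j\,(\lambda\bar r\bar X_1.\varphi_1)\cdots(\lambda\bar r\bar X_l.\varphi_l)\,\bar Y,$$

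in which each variable of $\bar r$ has a type $\iota\to\cdots\to\iota\to o$. Such a formula says that $\bar Y$ belongs to the $j$-th component of the least solution.

**Definition 6.1.** A *presentation* of a predicate of type $\rho_1\to\cdots\to\rho_m\to o$ is a finite set of *generators*. A generator $g$ has components $g_1,\dots,g_m$. The component $g_j$ is an individual if $\rho_j=\iota$, and a presentation of type $\rho_j$ otherwise. A generator stands for the tuple of the values of its components. A presentation stands for the upward closure of these tuples.

We regard a presented valuation as a relational structure. Its elements are the individuals and all occurrences of generators. It has the following relations:

- a unary relation for the domain $D$;
- for each symbol $V$, a unary relation $G_V$ containing its value if $V$ is an individual symbol, and its outermost generators otherwise;
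- binary relations $A_j(g,u)$, meaning that $u$ is the individual $g_j$ or a generator belonging to $g_j$.

The nesting of generators is bounded by the types. Hence being a presentation of a valuation of given symbols is a first-order property.

**Lemma 6.2.** From a formula $B$ one can compute a sentence $B^*$ of least fixed-point logic that holds in a presentation exactly when $B$ is true at the presented valuation. If $B$ contains no $\mathrm{Fix}_j$, then $B^*$ is first-order. Symbols of types $\iota\to\cdots\to\iota\to o$ may also be given directly as relations on $D$.

*Proof.* We translate the normal form. Connectives, equality, directly given relations and fixed points are translated as themselves, with individuals ranging over $D$. The value of an individual symbol $X$ is obtained from $G_X$.

Each remaining predicate symbol $V$ in scope comes with a formula $\gamma_V(u)$ defining its generators, initially $G_V(u)$. Translate $V\,a_1\cdots a_m$ as $\exists g\,(\gamma_V(g)\wedge\theta_1\wedge\cdots\wedge\theta_m)$. If $a_j$ is an individual symbol, then $\theta_j$ is $A_j(g,a_j)$. If $a_j=\lambda\bar W.\psi$, then $\theta_j$ is

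$$\forall g'\,\Big(A_j(g,g')\to\exists (W_l)_{W_l:\iota}\ \big(\textstyle\bigwedge_{W_l:\iota}A_l(g',W_l)\wedge\psi^*\big)\Big).$$

In translating $\psi$, we use $\gamma_{W_l}(u)=A_l(g',u)$ for the predicate variables $W_l$.

Correctness follows by induction from two facts. A tuple belongs to a presented predicate exactly when it lies above a generator. A presented predicate lies below $a_j$ exactly when all its generators belong to $a_j$. Fixed-point variables occur only positively in the translation. ∎

A structure has *tree-depth* at most $d$ if its elements can be arranged in a rooted forest, with at most $d$ nodes on each branch, so that related elements lie on a common branch [NO06].

**Lemma 6.3 (Unravelling).** Let $B$ be a formula without fixed-point constants, and fix a finite set of symbols containing those of $B$. One can compute $d$ such that every answer to $B$ over these symbols is subsumed by an answer that has a presentation of tree-depth at most $d$.

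The proof is in Appendix A.

We encode a structure of tree-depth at most $d$ as a labelled tree by adding a root above the forest. The label of a node records its atomic facts with itself and with each of its ancestors. Finitely many labels suffice.

The *$k$-profile* of a node consists of its label and, for each $k$-profile $\sigma$, the number of its children with profile $\sigma$, truncated at $k$. The profile of a tree is that of its root. For fixed $k$ and $d$ there are finitely many profiles, and a tree realizing each one can be computed.

**Lemma 6.4.** From a sentence of least fixed-point logic one can compute $k\geq1$ such that trees with the same $k$-profile encode structures that agree on the sentence. Every larger $k$ has the same property.

*Proof.* One can compute $k$ such that two finite structures agree on the sentence whenever Duplicator wins the $k$-pebble game on them [KV92].

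Duplicator maintains a profile-preserving isomorphism between the sets of ancestors of the pebbled nodes, including these nodes and the roots. By the choice of labels, this is a partial isomorphism of the structures. After a pebble is lifted, each of these sets contains at most $k-1$ children of any node. The path to a newly pebbled node can therefore be matched one child at a time, using unused children with the required profiles. ∎

### 6.2 Finite Complete Sets of Answers

**Theorem 6.5.** It is decidable whether a function-free formula, with symbols of arbitrary types, has a finite complete set of answers. If it has one, such a set can be computed. Consequently, it is decidable which case of Theorem 5.5 applies to a given non-recursive clause.

*Proof.* Let $B$ be the formula and take $d$ from Lemma 6.3. Let $\beta$ be a first-order sentence saying that the structure presents an answer to $B$. Let $\beta'$ use an additional unary relation $R$, and say that $R\cap D$ is nonempty and $B[R\cap D]$ is true. On presentations, $\beta'$ is monotonic in $R$. Choose $k$ as in Lemma 6.4 for both sentences.

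We *mark* the nodes of a tree as follows. The root is marked. Divide the children of a marked node into classes according to their $2k$-profiles. In a class with fewer than $2k$ members, mark all of them. In every other class, mark exactly $k$ members. Nothing below an unmarked node is marked. The number of marked nodes is at most a computable number $N$, independent of the tree. We interpret $R$ as the set of marked nodes.

For a $2k$-profile $\tau$ and $n\ge k$, build a tree $\tau_n$ by recursively realizing each count below $2k$ exactly, and each count $2k$ by $n+k$ identical copies. This tree has profile $\tau$. Mark it as above, except that $n$ members are marked in each class of size $n+k$. We claim:

$(\ast)$ A marked tree with $2k$-profile $\tau$ has the same $k$-profile as the marked tree $\tau_n$, when marks are included in the labels.

To see this, compare two nodes with the same $2k$-profile and the same mark, by induction on height. For each $2k$-profile and each mark, their numbers of corresponding children agree up to the threshold $k$. The only case to check is a large class below a marked node. There both trees have at least $k$ marked and at least $k$ unmarked members. The induction hypothesis now gives $(\ast)$.

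The algorithm tests whether every marked tree $\tau_k$ that satisfies $\beta$ also satisfies $\beta'$. There are finitely many such trees.

Suppose that the test succeeds. By $(\ast)$ and Lemmas 4.5 and 6.4, every answer with a presentation of tree-depth at most $d$ has width at most $N$. By Lemma 6.3, the answers of size at most $N$ form a complete set. Up to renaming, this set is finite and computable.

Suppose that the test fails for $\tau$. By $(\ast)$, every marked $\tau_n$ satisfies $\beta$ but not $\beta'$. Any set of at most $n$ nodes of $\tau_n$ can be moved into the marked set by an automorphism of the unmarked tree. Indeed, at each node the set meets at most $n$ child subtrees, and identical copies can be permuted. Since $\beta'$ is monotonic, it fails for every such set. Hence $\tau_n$ presents an answer of width greater than $n$, and no finite complete set exists.

The last assertion follows from Lemma 5.2. ∎

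### 6.3 Parametric Programs

A predicate constant *depends* on those occurring in its clauses, and transitively on those on which they depend. A *recursive class* is a maximal set of predicates each of which depends on all members of the set.

**Definition 6.6.** A program is *parametric* if each recursive class has a list $\bar V$ of variables with the following property. Every clause for a member $q$ has the form $q\,\bar V\bar X\leftarrow\varphi$, where $\bar X$ are individual variables. Members $q'$ of the class occur in $\varphi$ only in the form $q'\,\bar V$, and the variables $\bar V$ are not rebound in $\varphi$.

There is no restriction on the types of $\bar V$, or on predicates outside the recursive classes. Every Datalog program is parametric, and so is the program for `closure`.

**Theorem 6.7.** It is decidable whether $P\models C$, where $P$ is a function-free parametric program and $C$ is any function-free clause, both of arbitrary order. In particular, logical equivalence of function-free parametric programs is decidable.

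*Proof.* Let $v$ be a finite valuation of the constants of $P$ and $C$ and of the head variables of $C$. Let $\mathit{cl}(v)$ be the result of increasing the values of the predicate constants as little as possible to obtain a model of $P$. Call $v$ *good* if the head of $C$ is true at $\mathit{cl}(v)$. By monotonicity and Proposition 4.1, $P\models C$ if and only if every answer to the body of $C$ is good.

Suppose that $u$ is good and $h_*u\sqsubseteq v$. By Lemma 3.4, pulling back the predicate constants of $\mathit{cl}(v)$ along $h$ gives a model above $u$. Hence $h_*\mathit{cl}(u)\sqsubseteq\mathit{cl}(v)$, and $v$ is good. By Lemma 6.3, it therefore suffices to test answers with presentations of tree-depth at most a computable $d$.

We next construct, in order of dependency, an expression $\hat q$ that denotes $\mathit{cl}(v)(q)$ at every $v$. Assume that the predicates already treated have been replaced by their expressions. If $q$ is in no recursive class, then $\hat q$ is the disjunction of $q$ and the right-hand sides of its clauses.

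Now let $q_1,\dots,q_l$ form a recursive class. For each fixed value of $\bar V$, the clauses of the class involve only the relations $q_1\bar V,\dots,q_l\bar V$. Let $\psi_j$ be the disjunction of the right-hand sides $\varphi$ for $q_j$, with each $q_e\bar V$ replaced by a variable $r_e$. We can then take

$$\hat q_j=\lambda\bar V.\ \mathrm{Fix}_j\,\big(\lambda\bar r\bar X_1.\,q_1\bar V\bar X_1\vee\psi_1\big)\cdots\big(\lambda\bar r\bar X_l.\,q_l\bar V\bar X_l\vee\psi_l\big).$$

Thus goodness is expressed by a formula with fixed-point constants. By Lemma 6.2, "this structure presents an answer that is not good" is a computable sentence of least fixed-point logic. By Lemma 6.4, it suffices to evaluate this sentence on one tree of each $k$-profile, for a computable $k$. ∎

For the clause `p(R):-q(R)`, the only recursive class of $P_M$ that violates Definition 6.6 is $\{\mathit{cover}\}$. A single non-parametric predicate is therefore enough for undecidability.

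## 7 A Comparison with the Monotone and Standard Semantics

In the *monotone semantics*, a predicate type denotes the upward closed sets of tuples of arbitrary arguments, whether basic or not. Application is the ordinary one. In the *standard semantics*, upward closure is not required either. In both cases a clause expresses an inclusion.

The monotone and finitary semantics coincide over finite domains. By Proposition 4.1, every monotone consequence is therefore a finitary consequence.

For an upper bound on monotone consequence, we first remove higher-type connectives and predicate quantifiers as in Section 6.1. A *general structure* is a many-sorted first-order structure with a sort for each type and with application operations, subject to the following conditions:

- The sort $o$ is $\{0,1\}$. The order is equality on $\iota$ and is defined pointwise on predicate types.
- Application is monotonic in its argument.
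- Each expression has a denotation as a function of its symbols. These functions satisfy the usual conditions for variables, application, $\beta$-conversion and the logical constants.

With a function symbol for each expression, these conditions form a computable set of first-order axioms. Clauses become first-order sentences. Every monotone interpretation gives a general structure.

**Lemma 7.1.** If a general structure satisfies $P$ but not $C$, then so does some monotone interpretation.

The proof is in Appendix B.

**Theorem 7.2.** Under the monotone semantics, consequence between function-free programs and clauses is $\Sigma^0_1$-complete. Hardness holds for second-order programs and the fixed clause $p\leftarrow q\,(\lambda Y.1)$.

*Proof.* The upper bound follows from Lemma 7.1 and the completeness theorem for first-order logic. For hardness, add to $K_M$ the clauses

$$\mathit{run}\,S\,A\,Z\leftarrow\mathit{halted}\,S\,A\,Z\vee q\,(\lambda Y.\,\mathit{run}\,(S+(Z,Y))\,A\,Y),$$

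$$p\leftarrow q\,(\lambda Y.\,\mathit{run}\,\emptyset\,Y\,Y).$$

Suppose that $M$ halts after $t$ steps, and take a model in which $q$ holds of the whole domain. Every sequence $d_0,\dots,d_t$, even one with repetitions, determines a triple $(S,d_0,d_t)$. The predicate $\mathit{halted}$ holds of this triple, because the clauses of $K_M$ can follow the computation along the sequence. By downward induction on length, $\mathit{run}$ holds for all nonempty sequences of length at most $t+1$. Hence $p$ is true.

Suppose that $M$ does not halt. Take the least model of $K_M$ over an infinite $D$. Let $q=\{D\}$ and let $p$ be false. Let $\mathit{run}(S,a,z)$ be false exactly when $S\subseteq S'$ for some ruler $(S',a,z)$. This interpretation is monotonic.

Where $\mathit{run}$ is false, $\mathit{halted}$ is false by Lemma 5.3. The argument of $q$ in the clause for $\mathit{run}$ then omits every individual outside the ruler, so that clause is satisfied. The clause for $p$ is satisfied because $\mathit{run}(\emptyset,y,y)$ is always false. We have obtained a countermodel. ∎

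A $\Pi^0_1$-complete set is not recursively enumerable. So *every* unbounded clause follows from some program in the finitary semantics without following from it in the monotone semantics.

**Proposition 7.3.** Validity in second-order logic reduces to consequence between function-free programs and clauses under the standard semantics.

*Proof.* Write a relational second-order sentence $\varphi$ using $\neg$, $\wedge$ and $\exists$. Obtain $\varphi'$ by replacing $\neg$ with a new constant $\mathit{neg}:o\to o$. Consider the program $\{p\leftarrow\mathit{neg}\,1,\ p\leftarrow\varphi'\}$ and the clause $p\leftarrow\mathit{neg}\,0$. A countermodel is precisely an interpretation in which $p$ is false, $\mathit{neg}$ is negation, and $\varphi$ is false. ∎

## 8 Related Work

**Equivalence of programs:** Logical equivalence of first-order programs is studied in [Mah88, Sag88]. The use of canonical instances goes back to [CM77]. Shmueli [Shm93] proves that it is undecidable whether two Datalog programs compute the same *output* predicate. Our results concern all models of a program, for which the first-order problem is decidable. Strong equivalence for higher-order programs under an equilibrium semantics is studied in [CCKR26].

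**Higher-order queries:** Benedikt, Puppis and Vu [BPV10] decide containment for second-order functionals built from positive relational algebra, without recursion. Theorem 6.7 concerns a different calculus, and allows all orders as well as parametric recursion.

**Higher-order Horn clauses:** Cathcart Burn, Ong and Ramsay [COR18] relate the standard and monotone semantics, and eliminate predicate quantifiers by monotonicity. Ong and Wagner [OW19] prove that satisfiability of a program with goal clauses is the same under the standard, monotone, continuous and Henkin semantics. Lemma 7.1 is in the spirit of their results. Section 7 shows that this invariance does not extend to the consequence of program clauses.

**Techniques:** Simulating a machine along a successor relation is standard; see [CNR19] for higher-order Datalog. Compensating for the absence of inequality by following both outcomes of an equality test is an idea that appears in [FV03] and [BCK+21]. Truncating the number of similar subtrees is a standard method for structures of bounded tree-depth [EGT12]. The contrast between Theorems 5.5 and 7.2 parallels that between finite and unrestricted validity [Tra50]. Here, however, no finiteness assumption is made on models: it is supplied by the semantics of application.

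## 9 Future Work

Theorem 5.5 covers all function-free clauses, but we decide its criterion only for non-recursive ones. We do not know whether boundedness of recursive clauses is decidable. Our reduction also uses a predicate variable that ranges over binary relations. It leaves open the case of non-parametric programs whose predicate variables all range over sets of individuals.

The procedures of Section 6 are non-elementary as given, and it would be useful to identify classes of programs for which they are practical. Finally, the negative results hold a fortiori with function symbols, but we have not determined the exact complexity of consequence in that case.

## A Proof of Lemma 6.3

We prove a stronger statement by induction on a normal formula $\varphi$. Let $\Gamma$ be a finite set of symbols containing those of $\varphi$. Let $v$ be a valuation of $\Gamma$ over a finite $D$ at which $\varphi$ is true. Let $K\subseteq D$ be nonempty and contain the values of the individual symbols.

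We construct a presented valuation $v'$ over a finite $D'\supseteq K$, and a map $h:D'\to D$, such that:

1. $\varphi$ is true at $v'$;
2. $v'$ agrees with $v$ on individual symbols, $h$ is the identity on $K$, and $h_*v'\sqsubseteq v$;
3. deleting $K$ from the presentation leaves tree-depth at most a number $d(\varphi)$ computable from $\varphi$.

The lemma follows by taking for $K$ the values of the individual symbols together with one arbitrary individual. Restoring $K$ increases the tree-depth by at most $|K|$.

Several results of the construction can be *glued* over $K$. Rename their elements so that they are disjoint outside $K$. Then take the union of their domains, of their maps, and of their presentations of each predicate symbol in $\Gamma$. Property (2) is preserved, because $h_*$ preserves unions. By Lemma 3.3, a formula that is true in one part remains true after gluing.

*Case 1:* $\varphi$ is $1$ or an equation. Take $D'=K$, give every predicate symbol the empty presentation, and put $d(\varphi)=0$. The formula $0$ is never true, and we put $d(0)=0$.

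*Case 2:* $\varphi$ is a disjunction or a conjunction. For a disjunction, use a true disjunct. For a conjunction, glue the two results. In both cases $d(\varphi)$ is the maximum of the two bounds.

*Case 3:* $\varphi=\exists X\,\psi$. Choose a witness $e$, and apply the induction hypothesis to $v[e/X]$ and $K\cup\{e\}$. Put $d(\varphi)=d(\psi)+1$.

*Case 4:* $\varphi=V\,a_1\cdots a_m$. Let $t_j=[\![a_j]\!]_v$, so that $\bar t\in v(V)$.

Consider a predicate argument $a_j=\lambda\bar W.\psi_j$ and a tuple $\bar u\in t_j$. The formula $\psi_j$ is true at $v[\bar u/\bar W]$. Apply the induction hypothesis to it, with $K$ enlarged by the individual components of $\bar u$. The values that the result gives to $\bar W$ form a generator $g^{j,\bar u}$.

Glue all these results over the original $K$, on the symbols of $\Gamma$. If there are none, start from the valuation of Case 1. Then add one generator $g$ to the presentation of $V$. For an individual argument its component is $g_j=t_j$. For a predicate argument it is

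$$g_j=\{g^{j,\bar u}:\bar u\in t_j\}.$$

Call the resulting valuation $v'$. Below we identify generators and presentations with their values.

By the induction hypothesis and Lemma 3.3, each $g^{j,\bar u}$ belongs to $[\![a_j]\!]_{v'}$. Hence $g_j\sqsubseteq[\![a_j]\!]_{v'}$ for all $j$. Since $g\in v'(V)$, property (1) follows.

The induction hypothesis also gives $h_*g^{j,\bar u}\sqsubseteq\bar u$. The upward closed set $h_*g_j$ therefore contains every $\bar u\in t_j$. Thus $h_*g\sqsupseteq\bar t$, and so $h_*g\in v(V)$. This proves (2).

After $K$ and $g$ are deleted, the parts belonging to different pairs $(j,\bar u)$ are disconnected from one another. In each part, delete $g^{j,\bar u}$ and the individuals that were added to $K$. What remains has tree-depth at most $d(\psi_j)$. Hence (3) holds with

$$d(\varphi)=2+\max_j\big(|\bar W|+d(\psi_j)\big),$$

where $j$ ranges over the predicate arguments $a_j=\lambda\bar W.\psi_j$ and an empty maximum is $0$. ∎

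## B Proof of Lemma 7.1

Let $D$ be the sort of individuals of the general structure, and let $I$ give its values for the constants. We use $x,y$ for elements of the monotone semantics over $D$, and $u,w$ for elements of the general structure.

Define two logical relations $\trianglelefteq$ and $\trianglerighteq$. On individuals, both are equality. On predicates:

- $x\trianglelefteq u$ if $x\bar y\le u\bar w$ whenever $y_j\trianglelefteq w_j$ for all $j$;
- $x\trianglerighteq u$ if $x\bar y\ge u\bar w$ whenever $y_j\trianglerighteq w_j$ for all $j$.

For an individual $u$, put $\hat u=u$. For a predicate $u$, let $\hat u\,\bar y=1$ exactly when $u\bar w=1$ for all $\bar w$ such that $y_j\trianglelefteq w_j$ for every $j$. Increasing $\bar y$ can only shrink this set of tuples $\bar w$, so $\hat u$ is monotonic. By definition, $\hat u$ is the greatest $x$ with $x\trianglelefteq u$.

We prove two statements by simultaneous induction on types:

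1. If $x\trianglerighteq u$ and $x\trianglelefteq u'$, then $u\le u'$.
2. $\hat u\trianglerighteq u$.

Both are clear for individuals. For (1), take any $\bar w$ and let $y_j=\hat w_j$. By the induction hypothesis, $y_j$ is related to $w_j$ by both relations. Hence $u\bar w\le x\bar y\le u'\bar w$.

For (2), let $y_j\trianglerighteq w_j$ for all $j$, and suppose that $u\bar w=1$. If $y_j\trianglelefteq w'_j$ for all $j$, then $w_j\le w'_j$ by the induction hypothesis. Monotonicity gives $u\bar w'=1$. Therefore $\hat u\,\bar y=1$.

The constants $0,1,\wedge,\vee,\approx$ and quantification over individuals respect both relations. A structural induction therefore shows, for each relation, that related valuations give related denotations.

Let $\hat I$ interpret each constant $q$ by $\widehat{I(q)}$. It is related to $I$ by both relations. For a clause $p\leftarrow E$ of $P$ we have

$$[\![E]\!]_{\hat I}\trianglelefteq[\![E]\!]_I\le I(p).$$

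Hence $[\![E]\!]_{\hat I}\trianglelefteq I(p)$, and so $[\![E]\!]_{\hat I}\le\hat I(p)$. Thus $\hat I$ is a model of $P$.

Finally, suppose that in the general structure the body of $C$ is true and its head is false at $\bar w$. Under $\hat I$, at the arguments $\hat w_1,\dots,\hat w_m$, the body is true by $\trianglerighteq$ and the head is false by $\trianglelefteq$. So $\hat I$ does not satisfy $C$. ∎
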